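\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Norm}{\mathcal{N}}

\title{The worst-case risk of a misspecified posterior mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A statistician sees $X\mid\theta\sim\Norm(\theta,\sigma^2)$, knows $\sigma$, and
reports the posterior mean of $\theta$ under a prior $G_1$. The parameter is in
fact drawn from $G_0$. All that the two distributions have in common is that they
belong to $\cG_V$, the set of laws on $\mathbb R$ with mean zero and variance at
most $V>0$. The mean squared error of the report is
\[
R(G_1,\sigma;G_0)=\E_{G_0}\big[(\E_{G_1}[\theta\mid X]-\theta)^2\big].
\]
Discarding the data and reporting zero would cost at most $V$. How much more can
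it cost to update the wrong prior?

We show that the worst case is exactly $2V$. The closest earlier result is
Theorem~1 of Chen \cite{chen}. It assumes in addition that
$\max(1-G_1(s),G_1(-s))\le Cs^{-k}$ for some $k>2$ and all $s>0$, and bounds
$\E_{G_0}[\E_{G_1}[\theta\mid X]^2]$, hence $R$, by an unspecified function of
$(C,k,V)$. A bound without the tail condition was claimed in the first version of
\cite{chen} and withdrawn in the revision. Theorem~\ref{thm:main} below
establishes that claim and determines the best constant.\footnote{Three other
lines of work are related. First, if the posterior is formed from the square root
of the likelihood, the oracle inequalities for exponential weights of Leung and
Barron \cite{lb} and Dalalyan and Tsybakov \cite{dt} bound the risk by
$\operatorname{Var}(G_0)+\operatorname{Var}(G_1)$. Second, Verd\'u's formula for
mismatched estimation \cite{verdu} yields the same bound for the ordinary
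posterior mean, but only on average over $\sigma^{-2}\in(0,T]$. At a fixed
$\sigma$ that bound is false, as Lemma~\ref{lem:unequal} shows. Third, Chen and Wu
\cite{cw} bound the excess risk by the Hellinger distance between the two marginal
laws of $X$, for priors with compact support or exponential tails.

The proof borrows several ideas. The pointwise bound on $(m(x)-x)^2$ in
\eqref{eq:envelope} is in \cite{chen}, where it is deduced from a lemma of Jiang
\cite{jiang}. Combining Stein's identity with the relative entropy of the posterior
is the method of \cite{lb,dt}. Using the Donsker--Varadhan inequality to control
the correlation between noise and a data-dependent draw is familiar from Russo and
Zou \cite{rz}.}

The argument has two ingredients. Lemma~\ref{lem:risk} bounds $R$ by linear
functionals of the log marginal likelihood under $G_1$. Lemma~\ref{lem:pair},
proved after the theorem, shows that this log likelihood cannot be close to its
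Jensen lower bound at both $x$ and $-x$. The proof of Theorem~\ref{thm:main}
combines the two when $V/\sigma^2$ is not small, and uses a second-order expansion
in place of Lemma~\ref{lem:pair} when it is.

Dividing $X$ and $\theta$ by $\sigma$ divides both $R$ and $V$ by $\sigma^2$. We
therefore take $\sigma=1$ in all lemmas and proofs. Write $X=\theta+Z$, where
$\theta\sim G_0$ and $Z\sim\Norm(0,1)$ are independent, and let $\E$ denote
expectation under this law. Let $\varphi$ and $\bar\Phi$ be the density and
survival function of $Z$. Define
\[
\psi(x)=\log\int e^{ux-u^2/2}\,G_1(du),\qquad
\Pi_x(du)=e^{ux-u^2/2-\psi(x)}\,G_1(du).
\]
Then $\Pi_x$ is the posterior under $G_1$. Its mean is $m(x)=\psi'(x)$ and its
variance is $m'(x)$, so $\psi$ is convex. Jensen's inequality and
$ux-u^2/2\le x^2/2$ give
\begin{equation}\label{eq:psi}
-V/2\le\psi(x)\le x^2/2.
\end{equation}
The relative entropy $K(x)=\mathrm{KL}(\Pi_x\,\|\,G_1)$ satisfies
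\begin{equation}\label{eq:K}
2K(x)=2xm(x)-m(x)^2-m'(x)-2\psi(x).
\end{equation}
Since $K\ge0$, it follows that
\begin{equation}\label{eq:envelope}
(m(x)-x)^2+m'(x)\le x^2+V.
\end{equation}
Thus $\psi$, $m^2$, $m'$ and $K$ grow at most quadratically. This justifies the
expectations, differentiations and Gaussian integrations by parts below.

\begin{lemma}\label{lem:risk}
Let $G_0,G_1\in\cG_V$ and $R=R(G_1,1;G_0)$. For every $t\in(0,1)$,
\begin{align}
(1-t^2)R&\le V+\E\Big[\big((1-t)^2(Z^2-1)-2\big)\psi(X)\Big],\label{eq:riskA}\\
\Big(1-\frac{t}{2-t}\Big)R&\le V-2\E\psi(X)+\log(2t-t^2)+\frac1{2t-t^2}-1.
\label{eq:riskB}
\end{align}
\end{lemma}

\begin{proof}
Set $A=\E m'(X)$. Integration by parts in $Z$ gives
$A=\E[Zm(X)]=\E[(Z^2-1)\psi(X)]$. Using $\theta=X-Z$ and then \eqref{eq:K},
\begin{equation}\label{eq:stein}
R=\E\theta^2+\E[m(X)^2-2Xm(X)]+2A=\E\theta^2-2\E\psi(X)+A-2\E K(X).
\end{equation}

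We now bound $\E K(X)$ from below. Given $(\theta,Z)$, draw
$\vartheta\sim\Pi_X$, and put $U=\vartheta-\theta$. Then
\[
\E U^2=R+A,\qquad \E[ZU]=A.
\]
The law of $(\theta,Z,\vartheta)$ has the positive density
$D=e^{\vartheta X-\vartheta^2/2-\psi(X)}$ with respect to
$G_0\otimes\Norm(0,1)\otimes G_1$, and $\E\log D=\E K(X)$. For $s>0$, let
\[
\Lambda=\frac{\varphi\big((Z-tU)/\sqrt s\big)}{\sqrt s\,\varphi(Z)}.
\]
Under the product law $Z$ is independent of $U$, so $\Lambda$ has mean one under
that law. Equivalently, $\E[\Lambda/D]=1$. Jensen's inequality gives
$\E\log\Lambda\le\E\log D$, that is,
\[
2\E K(X)\ge1-\log s-\frac{1-2tA+t^2(R+A)}{s}.
\]
Substituting in \eqref{eq:stein},
\[
\Big(1-\frac{t^2}s\Big)R\le V-2\E\psi(X)+\Big(1-\frac{2t-t^2}{s}\Big)A
+\log s+\frac1s-1.
\]
The choice $s=1$ gives \eqref{eq:riskA}, and $s=2t-t^2$ gives \eqref{eq:riskB}.
\end{proof}

Write $R^*(V,\sigma)=\sup_{G_0,G_1\in\cG_V}R(G_1,\sigma;G_0)$ for the worst case
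at a given noise level.

\begin{theorem}\label{thm:main}
For all $V>0$, $\sigma>0$ and $G_0,G_1\in\cG_V$,
\begin{equation}\label{eq:main}
R(G_1,\sigma;G_0)<2V.
\end{equation}
The constant is optimal: $\sup_{\sigma>0}R^*(V,\sigma)=2V$. More precisely,
whenever $\sigma^2\le V/160$,
\begin{equation}\label{eq:rate}
2V-\sqrt{2/\pi}\,\sigma\sqrt V\le R^*(V,\sigma)\le2V-0.18\,\sigma\sqrt V.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar\psi(x)=(\psi(x)+\psi(-x))/2$, an even convex function. Suppose that
$g\ge0$ is even and bounded, with $\E g(Z)>0$. Applying Jensen's inequality first
in $\theta$, which has mean zero, and then in $|Z|$, we get
\begin{equation}\label{eq:jensen}
\E[g(Z)\psi(X)]\ge\E[g(Z)\psi(Z)]
\ge\E[g(Z)]\;\bar\psi\left(\frac{\E[g(Z)|Z|]}{\E[g(Z)]}\right).
\end{equation}

For $c>\sqrt3$, define
\[
J_c=\E[(Z^2-c^2)\psi(X)],\qquad
\beta_c=2-\Big(2-\sqrt{(c^2-1)/2}\Big)^2.
\]
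If $t\in(0,1)$ solves $(1-t)^2=2/(c^2-1)$, then $\beta_c=(1-2t^2)/(1-t)^2$, and
\eqref{eq:riskA} becomes $(1-t^2)(R-2V)\le(1-t)^2(J_c-\beta_cV)$. Hence
\begin{equation}\label{eq:criterion}
J_c<\beta_cV\quad\Longrightarrow\quad R<2V.
\end{equation}
We use this criterion for $V\le25$, and \eqref{eq:riskB} for larger $V$. The
following Gaussian integrals will be needed:
\begin{align*}
p_c&=\E(Z^2-c^2)_+=2c\varphi(c)-2(c^2-1)\bar\Phi(c),\\
q_c&=\E[Z^2(Z^2-c^2)_+]=6c\varphi(c)-2(c^2-3)\bar\Phi(c),\\
n_c&=\E(c^2-Z^2)_+=c^2-1+p_c,\\
x_c&=\E[|Z|(c^2-Z^2)_+]/n_c=\big(2(c^2-2)\varphi(0)+4\varphi(c)\big)/n_c.
\end{align*}
Only two values of $c$ occur. Rounded to the digits shown, the constants are
\[
\begin{array}{c|ccccccc}
c&\varphi(c)&\bar\Phi(c)&\beta_c&p_c&q_c&n_c&x_c^2\\ \hline
5/2&0.0175283&0.0062097&1.8557&0.0224&0.2226&5.2724&0.4309\\
2&0.0539910&0.0227501&1.3990&0.0795&0.6024&3.0795&0.3461
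\end{array}
\]

\medskip
\emph{Suppose first that $V\le0.45$.} Take $c=5/2$. We start by showing that $X$
can be replaced by $Z$ in $J_c$ at a small cost. Put
\[
\omega(z)=(z^2-c^2)_+\varphi(z),\qquad \ell(z)=\sqrt{z^2+V},\qquad
T(\mu)=\int\omega(z)\psi(z+\mu)\,dz.
\]
The even function $\omega\ell$ vanishes on $[-c,c]$. For $r=z^2-c^2>0$,
\[
(\omega\ell)(z)=\varphi(c)\,re^{-r/2}\sqrt{c^2+V+r}
\le2.6\,\varphi(c)\,re^{-0.4r}\le\frac{2.6\,\varphi(c)}{0.4\,e}<0.042,
\]
where we used $c^2+V\le2.6^2$ and $\sqrt{1+r/2.6^2}\le e^{0.1r}$. The exact
expression is log-concave in $r$, so $\omega\ell$ is unimodal on each half-line.
Its total variation is therefore at most $4\times0.042=0.168$.

Since $\omega$ is even with integral $p_c$, we have
$T'(\mu)=p_c\mu+\int\omega(x-\mu)(m(x)-x)\,dx$. Consequently,
\begin{align*}
|T'(\mu)-T'(0)|
&\le p_c|\mu|+\int|\omega(x-\mu)-\omega(x)|\,\ell(x)\,dx
\tag{by \eqref{eq:envelope}}\\
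&\le2p_c|\mu|+\int|(\omega\ell)(x-\mu)-(\omega\ell)(x)|\,dx
\tag{$\ell$ is $1$-Lipschitz}\\
&\le(2p_c+0.168)|\mu|\le0.22|\mu|.
\end{align*}
Thus $T(\mu)\le T(0)+\mu T'(0)+0.11\mu^2$, and so $\E T(\theta)\le T(0)+0.11V$.
Now $J_c=\E T(\theta)-\E[(c^2-Z^2)_+\psi(X)]$, and the first inequality in
\eqref{eq:jensen} applies to the last term. This gives
\begin{equation}\label{eq:replace}
J_c\le\E[(Z^2-c^2)\psi(Z)]+0.11V.
\end{equation}

Next we compare $\psi$ with $e^\psi-1$. The function $e^\psi\varphi$ is the
density of $G_1\star\Norm(0,1)$, so
\[
\E[(Z^2-c^2)(e^{\psi(Z)}-1)]=\operatorname{Var}(G_1)\le V.
\]
With $\Delta=e^\psi-1-\psi\ge0$, it follows that
\begin{equation}\label{eq:linearize}
\E[(Z^2-c^2)\psi(Z)]\le V+\E[(c^2-Z^2)_+\Delta(Z)].
\end{equation}
Where $\psi\le0$, we have $\Delta\le\psi^2/2\le V^2/8$ by \eqref{eq:psi}. Where
$\psi\ge0$, we have $\Delta\le(e^\psi-1)^2/2$. Because $G_1$ has mean zero and
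$\sup\varphi''=2\varphi(\sqrt3)$, Taylor's theorem gives
\[
e^{\psi(z)}-1=\frac1{\varphi(z)}\int\big(\varphi(z-u)-\varphi(z)\big)\,G_1(du)
\le\frac{V\varphi(\sqrt3)}{\varphi(z)}=Ve^{(z^2-3)/2}.
\]
Hence $\Delta(z)\le V^2(1/8+e^{z^2-3}/2)$ for every $z$. On $[-c,c]$ we also have
$(c^2-z^2)e^{z^2/2}\le2e^{c^2/2-1}$. Therefore
\begin{align*}
\E[(c^2-Z^2)_+\Delta(Z)]
&\le V^2\Big(\frac{n_c}8+\frac{e^{-3}\varphi(0)}2
\int_{-c}^c(c^2-z^2)e^{z^2/2}\,dz\Big)\\
&\le V^2\Big(\frac{n_c}8+5\varphi(0)e^{-7/8}\Big)\le(0.66+0.84)V^2.
\end{align*}
Together with \eqref{eq:replace} and \eqref{eq:linearize}, this yields
$J_c\le(1.11+1.5V)V\le1.785V<\beta_cV$. By \eqref{eq:criterion}, $R<2V$.

\medskip
\emph{Suppose next that $0.45\le V\le25$.} Both values of $c$ in the table satisfy
$x_c^2<\sqrt3/4$. For either of them,
\begin{align*}
\E[(Z^2-c^2)_+\psi(X)]&\le\tfrac12\E[(Z^2-c^2)_+(\theta+Z)^2]
\le\tfrac12(p_cV+q_c),\tag{by \eqref{eq:psi}}\\
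\E[(c^2-Z^2)_+\psi(X)]&\ge n_c\Big(\log\big(1+\tfrac12x_c^2V\big)-\tfrac12V\Big).
\tag{by \eqref{eq:jensen} and Lemma~\ref{lem:pair}(i)}
\end{align*}
Subtracting,
\[
\beta_cV-J_c\ge n_c\log\Big(1+\frac{x_c^2V}2\Big)
-\Big(\frac{n_c+p_c}2-\beta_c\Big)V-\frac{q_c}2.
\]
By the table, the right side is at least $h_c(V)$, where
\begin{align*}
h_{5/2}(V)&=5.27\log(1+0.215V)-0.792V-0.112,\\
h_2(V)&=3.07\log(1+0.173V)-0.181V-0.302.
\end{align*}
These functions are concave, and
\[
h_{5/2}(0.45)>0.018,\qquad h_{5/2}(2)>0.18,\qquad
h_2(2)>0.24,\qquad h_2(25)>0.30.
\]
So $h_{5/2}>0$ on $[0.45,2]$ and $h_2>0$ on $[2,25]$. Again
\eqref{eq:criterion} gives $R<2V$.

\medskip
\emph{Suppose finally that $V\ge25$.} Let $y=\sqrt{2V}$. By \eqref{eq:jensen} with
$g=1$, Lemma~\ref{lem:pair}(ii), and $\cosh u\ge e^u/2$,
\[
-2\E\psi(X)\le-2\bar\psi\big(\sqrt{2/\pi}\big)
\le V-\frac{2y}{\sqrt\pi}+\log4+\frac4\pi.
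\]
Take $t=1/y$. Then
\begin{align*}
\frac{2Vt}{2-t}+\log(2t-t^2)+\frac1{2t-t^2}-1
&=y-\frac12+\log\frac2y+\frac1{4y-2}+\log\Big(1-\frac1{2y}\Big)\\
&\le y-\frac12+\log\frac2y.
\end{align*}
Since $\log8+4/\pi-1/2<2.853$, inequality \eqref{eq:riskB} now gives
\begin{equation}\label{eq:large}
\Big(1-\frac t{2-t}\Big)(R-2V)\le2.853-\Big(\frac2{\sqrt\pi}-1\Big)y-\log y.
\end{equation}
The right side decreases in $y$. At $y=\sqrt{50}$ it is less than
$2.853-0.907-1.956<0$. This completes the proof of \eqref{eq:main}.

\medskip
It remains to prove \eqref{eq:rate}. If $V\ge160$, then $\log y>2.853$. The factor
on the left of \eqref{eq:large} lies in $(0,1)$, so
\[
R-2V\le-(2/\sqrt\pi-1)\sqrt{2V}\le-0.18\sqrt V.
\]
For the lower bound, let $L>\sqrt V$ and take
\begin{equation}\label{eq:example}
G_0=\Big(1-\frac V{L^2}\Big)\delta_0+\frac V{2L^2}(\delta_L+\delta_{-L}),\qquad
G_1=\frac12(\delta_{\sqrt V}+\delta_{-\sqrt V}).
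\end{equation}
Here $m(x)=\sqrt V\tanh(\sqrt Vx)$ is bounded, so the contribution of
$\theta=\pm L$ to the risk tends to $V$ as $L\to\infty$. Hence
\[
R^*(V,1)\ge V+V\,\E\tanh^2(\sqrt VZ)
\ge2V-V\varphi(0)\int\frac{dz}{\cosh^2(\sqrt Vz)}=2V-\sqrt{2V/\pi}.
\]
Rescaling gives \eqref{eq:rate}, and letting $\sigma\to0$ shows that the constant
$2$ is optimal.
\end{proof}

The theorem also controls the quantity bounded in \cite[Theorem~1]{chen}.

\begin{corollary}
For all $\sigma>0$ and $G_0,G_1\in\cG_V$,
\[
\E_{G_0}\big[\E_{G_1}[\theta\mid X]^2\big]<(3+2\sqrt2)V<5.83V.
\]
No constant smaller than $5$ can replace $3+2\sqrt2$.
\end{corollary}

\begin{proof}
By the triangle inequality, the $L^2$ norm of the posterior mean is at most
$\sqrt V+\sqrt R<(1+\sqrt2)\sqrt V$.

For the last claim, let $V=1$, $L>2$ and $0<s<1$, and take $G_0$ from
\eqref{eq:example}. Let $G_1$ be symmetric with atoms at $\pm s$ and $\pm(2L-2)$,
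the outer atoms having a positive mass small enough that $G_1\in\cG_1$. Write
$X=\theta+\sigma Z$ and let $\sigma\to0$. Almost surely, the posterior mean tends
to $s\operatorname{sign}(Z)$ if $\theta=0$, and to the nearest atom $\pm(2L-2)$ if
$\theta=\pm L$. By bounded convergence its second moment tends to
$(1-L^{-2})s^2+(2-2/L)^2$. This approaches $5$ as $s\to1$ and $L\to\infty$.
\end{proof}

We now prove the lemma used in the theorem. Its proof relies only on
\eqref{eq:psi}.

\begin{lemma}\label{lem:pair}
Let $G_1\in\cG_V$ and $\bar\psi(x)=(\psi(x)+\psi(-x))/2$.
\begin{enumerate}
\item[(i)] If $x^2\le\sqrt3/4$, then $\bar\psi(x)\ge-V/2+\log(1+x^2V/2)$.
\item[(ii)] If $x=\sqrt{2/\pi}$, then
$\bar\psi(x)\ge-V/2+\log\cosh(x\sqrt V)-x^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a law $G$, write $M_G(x)=\int e^{ux-u^2/2}\,G(du)$, so that
$e^{2\bar\psi(x)}=M_{G_1}(x)M_{G_1}(-x)$. We bound this product for two-point laws
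and then pass to mixtures.

For $a,b>0$, let $G=G_{a,b}=(b\delta_a+a\delta_{-b})/(a+b)$, which has mean zero
and variance $v=ab$. Reflection preserves $M_G(x)M_G(-x)$, so assume $a\ge b$. Put
\[
\tau=\frac{a-b}2,\qquad\rho=\frac{a+b}2=\sqrt{v+\tau^2},\qquad
W=e^{v/2}M_G(0),\qquad Y=e^vM_G(x)M_G(-x).
\]
Expanding the definitions gives
\begin{align}
W&=e^{-\tau^2}\Big(\cosh(\rho\tau)+\frac\tau\rho\sinh(\rho\tau)\Big),\label{eq:W}\\
Y&=W^2+\frac v{\rho^2}e^{-2\tau^2}\sinh^2(\rho x)
\ge W^2+e^{-2\tau^2}\sinh^2(x\sqrt v).\label{eq:Y}
\end{align}
The inequality holds because $\sinh(u)/u$ increases on $u>0$. Also $W\ge1$, by
\eqref{eq:psi} applied to $G$.

Let $x$ be as in (i), and set $w=1-e^{-2\tau^2}$. For fixed $\tau>0$, the
expression \eqref{eq:W} is a power series in $\rho^2=v+\tau^2$ with nonnegative
coefficients, so it is convex in $v\ge0$. At $v=0$ its value is $1$ and its
derivative is $\frac12(1-w/(2\tau^2))$. This derivative is at least $w/4$, since
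$2\tau^2=-\log(1-w)\ge w/(1-w/2)$. Thus $W\ge1+vw/4$, which also holds when
$\tau=0$. By \eqref{eq:Y},
\begin{align*}
Y&\ge1+\frac{vw}2+\frac{v^2w^2}{16}+(1-w)\Big(vx^2+\frac{v^2x^4}3\Big)
\tag{$\sinh^2u\ge u^2+u^4/3$}\\
&\ge1+vx^2+(w^2+1-w)\frac{v^2x^4}3\tag{$x^2\le1/2$, $x^4\le3/16$}\\
&\ge(1+vx^2/2)^2.\tag{$w^2+1-w\ge3/4$}
\end{align*}

Now let $x$ be as in (ii). We claim that $Y\ge e^{-2x^2}\cosh^2(x\sqrt v)$. If
$\tau\le x$, this follows from \eqref{eq:Y} and $W\ge1$. To treat $\tau>x$, hold
$v$ fixed. Then $\partial_\tau a=a/\rho$, $\partial_\tau b=-b/\rho$ and
$\partial_\tau(a/(a+b))=v/(2\rho^3)$, so
\[
\partial_\tau M_G(0)=\frac v{2\rho^3}
\Big((1+\rho b)e^{-b^2/2}-(1+\rho a)e^{-a^2/2}\Big).
\]
This is nonnegative, because $(a^2-b^2)/2=\rho(a-b)$ and
$(1+\rho b)e^{\rho(a-b)}\ge1+\rho a$. Hence, for $\tau>x$, $W$ is at least its
value at $\tau=x$, which by \eqref{eq:W} is at least $e^{-x^2}\cosh(x\sqrt v)$.
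The claim follows from $Y\ge W^2$.

Recalling also that $Y\ge1$, we have shown that
$\sqrt{M_G(x)M_G(-x)}\ge F(v)$, where
\[
F(v)=\begin{cases}
e^{-v/2}(1+x^2v/2)&\text{in case (i)},\\
e^{-v/2}\max\{1,\,e^{-x^2}\cosh(x\sqrt v)\}&\text{in case (ii)}.
\end{cases}
\]
The same inequality holds for $G=\delta_0$, with $v=0$.

In both cases $F$ is convex on $[0,\infty)$. To see this, note that
$(e^{-v/2}C)''=e^{-v/2}(C/4-C'+C'')$ for any smooth $C$. In case (i), take
$C(v)=1+x^2v/2$ and use $x^2\le1/2$. In case (ii), $C(v)=\cosh(x\sqrt v)$ has
$C''\ge0$, and for $v\ge\pi/2$,
\[
\frac{C'(v)}{C(v)}=\frac1\pi\,\frac{\tanh(x\sqrt v)}{x\sqrt v}
\le\frac{\tanh1}\pi<\frac14.
\]
So on $[\pi/2,\infty)$, $F$ is a maximum of two convex functions. On $[0,2]$ we
have $C(v)\le e^{x^2v/2}\le e^{x^2}$, so there $F(v)=e^{-v/2}$. The two intervals
overlap, and convexity follows. Since $F$ is convex and tends to zero at infinity,
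it is also nonincreasing.

Finally, we use the two-point decomposition familiar from the Skorokhod embedding:
$G_1=\int G\,\lambda(dG)$, where $\lambda$ is a probability measure on $\delta_0$
and the laws $G_{a,b}$. Explicitly, if $G_1\ne\delta_0$, then $\lambda$ gives mass
$G_1(\{0\})$ to $\delta_0$ and weight
$(a+b)\,G_1(da)\,G_1(-db)/\int u_+\,G_1(du)$ to $G_{a,b}$. The variances $v(G)$
satisfy $\int v(G)\,\lambda(dG)\le V$. As $M_G$ is linear in $G$,
\begin{align*}
e^{\bar\psi(x)}&\ge\int\sqrt{M_G(x)M_G(-x)}\,\lambda(dG)\tag{Cauchy--Schwarz}\\
&\ge\int F(v(G))\,\lambda(dG)\ge F(V).\tag{$F$ is convex and nonincreasing}
\end{align*}
Taking logarithms proves both parts.
\end{proof}

It is tempting to read $2V$ as the sum of the two prior variances. The last lemma
shows that this sum is not an upper bound when the variances differ.

\begin{lemma}\label{lem:unequal}
There are mean-zero priors with finite support for which
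$R(G_1,1;G_0)-\operatorname{Var}(G_0)-\operatorname{Var}(G_1)$ is arbitrarily
large.
\end{lemma}

\begin{proof}
For $\mu>0$ and $a=2\mu+2$, take
\[
G_0=\tfrac12(\delta_\mu+\delta_{-\mu}),\qquad
G_1=(1-a^{-2})\delta_0+\tfrac12a^{-2}(\delta_a+\delta_{-a}).
\]
Their variances are $\mu^2$ and $1$. By symmetry, $R=\E(m(\mu+Z)-\mu)^2$. Since
$u^2\ge au$ on the support of $G_1$, we have $m^2+m'\ge am$. Therefore
\[
R-\mu^2\ge\E[2m(\mu+Z)-m'(\mu+Z)]=\E[(2-Z)m(\mu+Z)].
\]
At $X=\mu+z$, the posterior odds of $a$ against $0$ are $e^{a(z-1)}/(2a^2)$, and
those of $-a$ against $0$ tend to zero as $\mu\to\infty$. So
$m(\mu+z)/a\to\mathbf 1\{z>1\}$, with $|m|/a\le1$. Dominated convergence gives
\[
\liminf_{\mu\to\infty}\frac{R-\mu^2}a\ge2\bar\Phi(1)-\varphi(1)>0.07.\qedhere
\]
\end{proof}

\end{document}
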